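# DEFICIENCY OF KOLMOGOROV'S CONFIDENCE BAND AND DISTRIBUTION-FREE SEQUENTIAL ESTIMATION OF SMOOTH DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $n$ be the number of observations that Kolmogorov's confidence band needs to reach half-width $\varepsilon$ at level $1-\alpha$. We construct a randomized two-stage band of the same width which, for every continuous distribution function, has coverage at least $1-\alpha$ and expected sample size at most $n+n^{-2}$. If the distribution has a positive density of Hölder smoothness $s>0$ on some interval, then as $\varepsilon\to0$ the procedure saves at least a constant times $n^{1-1/(4s+2)}$ observations, without knowing $s$ or the interval. For $\alpha\le0.1$ we prove that no sequential procedure saves a larger order uniformly over a Hölder class on $[0,1]$, even if it is required to be valid on that class only.

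## 1. Introduction

Suppose that $X_1,X_2,\ldots$ are drawn one after another, independently, from an unknown continuous distribution function $F$. Write $F_m$ for the empirical distribution function of the first $m$ observations and $\|\cdot\|$ for the supremum norm, and fix $0<\alpha<1$. The classical way to estimate $F$ within $\varepsilon$ is to take

$$n=n(\varepsilon)=\min\{m\ge1:\ P(\|F_m-F\|\le\varepsilon)\ge1-\alpha\}\tag{1.1}$$

observations and to report Kolmogorov's band $F_n\pm\varepsilon$. The number $n$ does not depend on $F$.

When $F$ is smooth, the empirical distribution function wastes observations. Reiss [21] and Falk [8] proved that at a fixed point its deficiency, in the sense of Hodges and Lehmann [13], with respect to suitable kernel estimators tends to infinity. Hirose [11] obtained the same conclusion for a global measure, the mean integrated squared error, and for recursive kernel estimators, which suit observations arriving in sequence. Golubev and Levit [10] found second order minimax risks under quadratic loss.

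These results count the observations that would be saved if $F$ were known to be smooth. They do not say whether an experimenter can actually stop earlier and keep the distribution-free guarantee of (1.1). Smoothing can destroy that guarantee (Hjort and Walker [12]), and the smooth bands of Wang, Cheng and Yang [26] are justified asymptotically under smoothness assumptions. The distribution-free bands of Frey [9] and Dümbgen and Wellner [6], and the sequential bands of Howard and Ramdas [14], make no use of smoothness. For a density, Low [18] showed that confidence intervals valid on a large class cannot adapt to a smoother subclass, and for $L_2$ balls adaptation is possible only in a limited range (Robins and van der Vaart [22]).

We shall show that the saving can be realized with no assumption beyond the continuity of $F$. A single randomized procedure is valid for every continuous $F$ and never takes more than $n+n^{-2}$ observations on average. For small $\varepsilon$ it saves at least a constant times $n^{1-1/(4s+2)}$ observations whenever $F$ has a positive $s$-smooth density on some interval. For $\alpha\le0.1$, this order cannot be improved uniformly over a Hölder class on $[0,1]$, even when the class is known. We know of no earlier distribution-free band whose sample size adapts to smoothness.

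The gain comes from the fact that the maximum of a Brownian path over a grid of mesh $h$ falls short of its supremum by order $\sqrt h$ (Siegmund [23], Asmussen, Glynn and Pitman [2]). Low's obstruction disappears because a local irregularity of $F$ matters only if the empirical process is near its extreme at that place. It is therefore enough to test the *proportion* of irregular places. We reuse the test data by randomizing the threshold, an idea from Dwork et al. [7] and Tian and Taylor [25]. The converse is a Bayes argument in the manner of Stein and Wald [24], with a prior of Pólya tree type (see Castillo [5]).

Section 2 defines the procedure. Section 3 states the results on coverage and deficiency, and Section 4 contains the proofs.

## 2. Smoothed estimators and a two-stage procedure

A *procedure* consists of a stopping time $N$ and an estimator $\hat F$ based on $X_1,\ldots,X_N$. Both may use auxiliary random variables independent of the data. It is *valid* on a class of distribution functions if $P_F(\|\hat F-F\|\le\varepsilon)\ge1-\alpha$ for every $F$ in the class.

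For each integer $r\ge1$ our procedure uses integers $M_r,n_r$ and positive numbers $\gamma_r,\tau_r$. They depend only on $r$ and $\alpha$ and are chosen in Section 4.

A *scheme* is a triple $S=(r,J,k)$, where $J$ is one of the intervals $[i/r,(i+1)/r]$ with $i$ an integer, $|i|\le r^2$, and $k$ is a power of two such that

$$(\log n)^{20}\le k\le n/(\log n)^3.\tag{2.1}$$

Put $h=1/k$, $M=M_r$ and $b=2\log M+3$. Divide $J$ into $k$ closed intervals of equal length, called *blocks*.

For a bounded function $g$ on a block $I$, let $\Pi g$ be its polynomial interpolant at $r+1$ equally spaced points, and let $\Lambda g$ be its piecewise linear interpolant at $M+1$ equally spaced *nodes*. Both sets of points include the endpoints of $I$. Define

$$Rg=g-\Lambda g-(\Pi g-\Lambda\Pi g).$$

The operator $R$ annihilates polynomials of degree at most $r$. Write $\|g\|_I$ for the supremum norm on $I$ and $\operatorname{osc}_Ig=\sup_Ig-\inf_Ig$. Since $\|(\Pi g)''\|_I\le A_r|I|^{-2}\operatorname{osc}_Ig$ for a constant $A_r$, and we shall take $M^2\ge A_r$, we have

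$$\|\Pi g-\Lambda\Pi g\|_I\le A_rM^{-2}\operatorname{osc}_Ig,\qquad\|Rg\|_I\le2\operatorname{osc}_Ig.\tag{2.2}$$

The smoothed estimator is

$$\hat F_{m,S}=\begin{cases}F_m-RF_m&\text{on each block }I\text{ with }\|RF_m\|_I\le b\sqrt{h/m},\\ F_m&\text{elsewhere.}\end{cases}\tag{2.3}$$

The saving attached to $S$ is $d_S=\lfloor\gamma_rn\sqrt h\rfloor$.

Let $F^{(1)}$ and $F^{(2)}$ be the empirical distribution functions of the first and second groups of $m_0=\lfloor n/4\rfloor$ observations. Let $p_I$ and $\hat p_I$ be the masses of an interval $I$ under $F$ and $F^{(1)}$. With sums running over the blocks, set

$$U_I^\pm=\min\Big\{1,\sqrt{n/h}\,\big\|R(F^{(1)}\pm F^{(2)})\big\|_I\Big\},$$

$$T_S=h\sum_I(U_I^+-U_I^-)+\sum_I(\hat p_I-h/2)_++(2r^{-2}-\hat p_J)_+.\tag{2.4}$$

If $n<n_1$, we take $N=n$ and $\hat F=F_n$. Otherwise we proceed as follows.

**Step 0.** With probability $n^{-3}$, take $N=2n$ and $\hat F=F_{2n}$, and omit the other steps.

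**Step 1.** Take $2m_0$ observations. For each scheme with $n_r\le n$, draw an independent standard exponential variable $E_S$, and accept $S$ if $T_S\le2\tau_r+E_S/(\log n)^2$.

**Step 2.** If no scheme is accepted, take $N=n$ and $\hat F=F_n$. Otherwise choose the accepted scheme with the largest $d_S$, breaking ties in a fixed order, and take $N=n-d_S$ and $\hat F=\hat F_{N,S}$.

## 3. Coverage probability and deficiency

Throughout, $F$ is continuous. The following assumption is used for the size of the saving, and never for validity.

**ASSUMPTION A.** For some $s>0$, $L>1$ and compact interval $J_0$ of positive length:

(A1) $F$ has a density $f$ on $J_0$, with $1/L\le f\le L$ there.

(A2) With $l=\lceil s\rceil-1$, we have $|f^{(l)}(x)-f^{(l)}(y)|\le L|x-y|^{s-l}$ for $x,y\in J_0$.

The class of all such $F$ is denoted by $\mathcal H(s,L,J_0)$. Outside $J_0$ only continuity is required.

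Let $B$ be a Brownian bridge on $[0,1]$, put $K(x)=P(\|B\|\le x)$, and define $\lambda$ by $K(\lambda)=1-\alpha$. Call a block *good* if

$$p_I\le h\quad\text{and}\quad\|RF\|_I\le M^{-2}\sqrt{h/n},$$

and *bad* otherwise. Call $F$ *regular for $S$* if

$$p_J\ge r^{-2}\quad\text{and}\quad\sum_{I\text{ bad}}(p_I+h)\le1/M.$$

The next two lemmas show that smoothing raises the coverage at a regular $F$, and that $T_S$ detects irregularity. In them, "large $n$" and $o(1)$ may depend on $r$ and $\alpha$, but are uniform in $F$, $J$ and $k$.

**LEMMA 3.1.** *For each $r$ we can choose $M_r$ and $g_r>0$ such that, for large $n$,*

$$P\big(\sqrt m\,\|\hat F_{m,S}-F\|\le x\big)\ge K(x)+g_r\sqrt h$$

*whenever $F$ is regular for $S$, $n/2\le m\le n$ and $2\lambda/3\le x\le2\lambda$.*

**LEMMA 3.2.** *For each $r$ we can choose $\tau_r>0$ such that the following hold for large $n$.*

(i) $P(|T_S-ET_S|>\sqrt h\log n)\le n^{-10}$.

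(ii) *If $ET_S\le3\tau_r$, then $F$ is regular for $S$.*

(iii) *If $p_J\ge2r^{-2}$ and $p_I\le h/2$ for all blocks, then $ET_S\le2\sqrt{n/h}\,\max_I\|RF\|_I+o(1)$.*

These lemmas lead to the main result.

**THEOREM 3.1.** *Let $0<\alpha<1$. The constants in Section 2 can be chosen so that the following hold.*

(i) *For every $\varepsilon>0$ and every continuous $F$,*

$$P_F(\|\hat F-F\|\le\varepsilon)\ge1-\alpha,\qquad P_F(N>n)\le n^{-3},\qquad E_FN\le n+n^{-2}.$$

(ii) *For every $s,L,J_0$ there is $c>0$ such that, for all sufficiently small $\varepsilon$ and all $F\in\mathcal H(s,L,J_0)$,*

$$P_F\big(n-N\ge c\,n^{1-1/(4s+2)}\big)\ge1-2n^{-3},\qquad n-E_FN\ge\tfrac c2\,n^{1-1/(4s+2)}.$$

**Remark 3.1.** Without Step 0 we have $N\le n$ surely, and the proof gives coverage at least $1-\alpha-n^{-9}$. If a monotone centre is wanted, $\hat F(x)$ may be replaced by $\sup_{y\le x}\hat F(y)$, truncated to $[0,1]$. This does not increase $\|\hat F-F\|$.

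**Example 3.1.** If $F$ has a positive Lipschitz density on some interval, the saving is at least of order $n^{5/6}$. If the density is infinitely differentiable there, as for the normal, exponential and Cauchy laws, the saving eventually exceeds $n^{1-\delta}$ for every $\delta>0$.

We now ask how much any procedure can save. For classes $\mathcal H\subset\mathcal G$, define the deficiency of Kolmogorov's band by

$$\Delta(\mathcal G,\mathcal H)=\sup\ \inf_{F\in\mathcal H}(n-E_FN),$$

where the supremum is over all procedures valid on $\mathcal G$. The next lemma bounds the coverage under an arbitrary stopping rule.

**LEMMA 3.3.** *Let $s>0$, $L>1$ and $0<a_1<a_2$. There is a constant $C$ and, for each sufficiently small $\varepsilon$, a prior on $\mathcal H(s,L,[0,1])$ with the following property. For every procedure with $a_1\le\varepsilon^2N\le a_2$ and every event $A$ determined at time $N$,*

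$$P\big(A,\ \|\hat F-F\|\le\varepsilon\big)\le E\big[K(\varepsilon\sqrt N)1_A\big]+Cn^{-1/(4s+2)},$$

*where $P$ and $E$ include averaging over the prior.*

**THEOREM 3.2.** *Let $0<\alpha\le0.1$, $s>0$, $L>1$ and $\mathcal H=\mathcal H(s,L,[0,1])$. Let $\mathcal C$ be the class of all continuous distribution functions. There are $c,C>0$ such that, for all sufficiently small $\varepsilon$,*

$$c\,n^{1-1/(4s+2)}\le\Delta(\mathcal C,\mathcal H)\le\Delta(\mathcal H,\mathcal H)\le C\,n^{1-1/(4s+2)}.$$

Thus distribution-free validity and ignorance of $s$ together cost at most a constant factor in the saving.

**Remark 3.2.** We determine the order of the deficiency and not its constant. The constants produced by the proof are very conservative, and we claim no gain at moderate sample sizes.

## 4. The proofs

The letters $c,C$ denote positive constants that may change from line to line. We use the following known results.

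(a) *Strong approximation* [15]. For $m\ge2$, the sample and a bridge $B$ can be constructed so that $\|\sqrt m(F_m-F)-B\circ F\|\le Cm^{-1/2}\log m$ with probability at least $1-1/m$. The derivative $K'$ is bounded, continuous and positive on $(0,\infty)$. Hence

$$\sup_x\big|P(\sqrt m\|F_m-F\|\le x)-K(x)\big|\le\frac{C\log m}{\sqrt m},\qquad\varepsilon\sqrt n=\lambda+O\Big(\frac{\log n}{\sqrt n}\Big).\tag{4.1}$$

The second relation follows from the first with $m=n$ and $m=n-1$.

(b) *Log-concavity* [3, 20]. Gaussian laws and laws with log-concave densities satisfy $P(tA+(1-t)A')\ge P(A)^tP(A')^{1-t}$ for closed convex sets $A,A'$ and $0<t<1$. Taking $A'=-A$ and $t=1/2$ gives Anderson's inequality [1] in the following form. If a random function $\zeta$ has such a law and is symmetric, then $P(\|\zeta-g\|\le x)\le P(\|\zeta\|\le x)$ for every function $g$.

(c) *Concentration.* We have $P(\sqrt m\|F_m-F\|>x)\le2e^{-2x^2}$ [19]. A variable $\theta$ whose density $\rho$ on an interval satisfies $-(\log\rho)''\ge a>0$ obeys $P(|\theta-E\theta|>t)\le2e^{-at^2/2}$ [17]. We also use the inequalities of Bernstein, McDiarmid, Harris and Pinsker, and the Gaussian logarithmic Sobolev inequality; see [4].

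We first prove two lemmas on the Brownian bridge.

**LEMMA 4.1.** *Let $\Gamma\subset[0,1]$ be a finite set containing $0$ and $1$, with gaps at most $h$. Let $u<v$ be points of $\Gamma$ with $v-u\le2h$. Let $\mathcal I$ be the $\sigma$-field generated by the increments of $B$ on $[u,v]$, and put $\omega=\operatorname{osc}_{[u,v]}B$. Then for $a\ge0$,*

$$P\Big(\max_\Gamma|B|\le x,\ \sup_{[u,v]}|B|>x-a\ \Big|\ \mathcal I\Big)\le C(a+\sqrt h+\omega)^3,$$

*uniformly for $x$ in a compact subset of $(0,\infty)$.*

**PROOF.** Let $W$ be a Brownian motion and $Y(t)=z+\nu t+W(t)$, with $z\ge0$ and $\nu>0$. Let $D$ be the event that $Y\ge0$ at given times $0=t_0<\cdots<t_j=\tau$ with gaps at most $4h$. We claim that

$$P(D)\le C(z+\sqrt h)(\nu+\tau^{-1/2}).\tag{4.2}$$

We may assume $\nu\sqrt h\le1$. With $g(y)=(1-e^{-2\nu y})/(2\nu)$, the process $g(Y)$ is a martingale. Stop it at the first $t_i$ with $Y(t_i)<0$. Given the past and a crossing at this step, $-Y(t_i)$ is the excess of a centred normal variable over a nonnegative level. It is therefore stochastically smaller than $2\sqrt h\,|W(1)|$. Optional stopping gives $E[g(Y(\tau))1_D]\le z+C\sqrt h$.

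On $D$ we have $g(Y(\tau))\ge g(W(\tau))_+$. Both $1_D$ and $g(W(\tau))_+$ are increasing functions of the independent increments, so Harris's inequality gives

$$E[g(Y(\tau))1_D]\ge P(D)\,Eg(W(\tau))_+\ge cP(D)\min(\sqrt\tau,1/\nu).$$

This proves (4.2).

A bridge of duration $w\le1$ from $x-z$ to $0$ can be written as $(1-t/w)(x-z-W(t'))$, where $t'=tw/(w-t)$. It is at most $x$ exactly when $z+xt'/w+W(t')\ge0$. Apply (4.2) to the grid points with $t\le w/2$, where $dt'/dt\le4$. We find that this bridge stays at most $x$ on a grid with gaps at most $h$ with probability at most

$$C(z+\sqrt h)/w.\tag{4.3}$$

For $w<4h$ this bound is trivial.

Put $\varrho=a+\sqrt h+\omega$. We may assume $\varrho\le\min(x/4,1/2)$, and by symmetry we need only treat the event with $\sup_{[u,v]}B>x-a$. On it, $B(u)$ and $B(v)$ lie in $[x-\varrho,x]$, which is impossible if $u=0$ or $v=1$. Given $\mathcal I$ and $B(u)$, the parts of $B$ outside $[u,v]$ are independent bridges. By (4.3), both stay at most $x$ on $\Gamma$ with probability at most $C\varrho^2/(u(1-v))$.

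Given $\mathcal I$, the variable $B(u)$ is normal, with mean of modulus at most $\omega$ and variance $\sigma^2=u(1-v)/(u+1-v)\le2u(1-v)$. Its density on $[x-\varrho,x]$ is at most $\sigma^{-1}e^{-x^2/(8\sigma^2)}\le C\sigma^2$. Integration over this interval gives the bound $C\varrho^3$. ∎

The representation $B(t)=W(t)-tW(1)$ shows that $\omega/\sqrt h$ has uniformly sub-Gaussian tails. We use this without further comment.

**LEMMA 4.2.** *Let $U\subset(0,1)$ be an open interval of length at least $r^{-2}$, and let $\Gamma\subset[0,1]$ have at most $j$ points, $j\ge1$. For $\lambda/2\le x\le2\lambda$,*

$$P\big(|B|\le x\text{ on }\Gamma\cup([0,1]\setminus U)\big)\ge K(x)+c_rj^{-1/2},$$

*where $c_r>0$ depends only on $r$ and $\alpha$.*

**PROOF.** Let $q(a)=P(|B|\le x\text{ off }U,\ |B|\le x+a\text{ on }U)$. By (b), $\log q$ is concave, and $q(0)=K(x)$. The interval $U$ contains one of finitely many open intervals $U_0$ determined by $r$. For each of them, the event

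$$\{|B|\le\lambda/2\text{ off }U_0,\quad2\lambda<\|B\|\le3\lambda\}$$

has positive probability. Thus $q(3\lambda)-q(0)$ is bounded below, and concavity gives $q(a)\ge K(x)+c_r'a$ for $0\le a\le3\lambda$.

Lemma 4.1, with barrier $x+a$ and $h=a^2$, gives $P(\|B\|\le x+a,\ |B(t)|>x)\le Ca^3$ for each $t$. The probability in the statement is therefore at least $K(x)+c_r'a-Cja^3$. Take $a$ to be a small multiple of $j^{-1/2}$. ∎

**PROOF OF LEMMA 3.1.** Put $Y=\sqrt m(F_m-F)$. By (a) and (2.1), outside an event of probability $O(1/n)=o(\sqrt h)$ we have

$$\|Y-B\circ F\|\le\eta,\qquad\eta=Cn^{-1/2}\log n=o(\sqrt h).\tag{4.4}$$

Let $U$ be the interior of the image $F(J)$. Let $\Gamma$ consist of $0,h,2h,\ldots,1$ and the images of all the nodes, so that it has at most $4kM$ points. By Lemma 4.2, the event

$$G=\{|B|\le x-\sqrt h/M\text{ on }\Gamma\cup([0,1]\setminus U)\}$$

satisfies

$$P(G)\ge K(x)+\big(\tfrac12c_rM^{-1/2}-CM^{-1}\big)\sqrt h.\tag{4.5}$$

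Suppose that $G$ and (4.4) hold. Then $\sqrt m|\hat F_{m,S}-F|\le x$ outside $J$. Call the intervals $[(i-1)h,(i+1)h]$, $1\le i<k$, *windows*, and let $\omega_i$ be the oscillation of $B$ on the $i$th window.

The image of a good block $I$ lies in some window $i$. If $\omega_i<\sqrt h\log M$, then $\operatorname{osc}_IY\le(\log M+1)\sqrt h$, and (2.2) gives $\sqrt m\|RF_m\|_I\le b\sqrt h$. So this block is smoothed, and on it

$$\sqrt m(\hat F_{m,S}-F)=\Lambda Y+(\Pi Y-\Lambda\Pi Y)-\sqrt m\,RF.$$

Since $\Lambda Y$ is an average of values of $Y$ at nodes, the modulus of the right side is at most

$$x-\sqrt h/M+\eta+\{A_r(\log M+1)+1\}M^{-2}\sqrt h.$$

This is at most $x$ if first $M$ and then $n$ is large.

Hence the error can exceed $x$ only at a point $t$ of a bad block, or of a good block whose window has $\omega_i\ge\sqrt h\log M$. At such a point, (2.3) and (4.4) imply $|B(F(t))|>x-(b+1)\sqrt h$. By regularity, the images of the bad blocks are covered by at most $\sum_{I\text{ bad}}(p_I/h+1)\le k/M$ windows. Apply Lemma 4.1 to each window, with the grid $\{0,h,\ldots,1\}$. The probability that $G$ and (4.4) hold and the error exceeds $x$ is at most

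$$C\sum_iE\big[(b\sqrt h+\omega_i)^3;\ \omega_i\ge\sqrt h\log M\big]+\frac{Ck}M\max_iE(b\sqrt h+\omega_i)^3\le\frac{C(\log M)^3}{M}\sqrt h.$$

Here $C$ does not depend on $M$. For a sufficiently large $M=M_r$, comparison with (4.5) proves the lemma with $g_r=c_rM^{-1/2}/4$. ∎

**PROOF OF LEMMA 3.2.** An indicator $1_{[y,\infty)}$ is constant on all blocks but at most one, and $R$ annihilates constants. By (2.2), changing one observation changes $T_S$ by at most $C\sqrt{h/n}+C/n\le C\sqrt{h/n}$. McDiarmid's inequality gives $P(|T_S-ET_S|>t)\le2e^{-ct^2/h}$, which proves (i).

Fix a block $I$, take all norms over $I$, and put $\beta=\sqrt{n/h}\,RF$. Apply (a) to the two groups of observations, with independent bridges $B_1,B_2$. Both $B_1+B_2$ and $B_1-B_2$ have the law of $\sqrt2B$. With the centred Gaussian process $\zeta=\sqrt{2n/(m_0h)}\,R(B\circ F)$, we obtain, uniformly in $I$,

$$E(U_I^+-U_I^-)=\Psi_I+o(1),$$

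where

$$\Psi_I=E\min(1,\|\zeta+2\beta\|)-E\min(1,\|\zeta\|)=\int_0^1\{P(\|\zeta\|\le t)-P(\|\zeta+2\beta\|\le t)\}\,dt.$$

Clearly $\Psi_I\le2\|\beta\|$. Also $\sum_IE|\hat p_I-p_I|\le\sqrt{k/m_0}=o(1)$. These facts prove (iii).

By (b), the integrand is nonnegative. Suppose that $p_I\le h$ and $\|\beta\|>\delta:=M^{-2}$. By (2.2), $\|\zeta\|$ is at most $Ch^{-1/2}$ times the oscillation of $B$ on an interval of length $h$. Hence $E\|\zeta\|^2\le C$ and, for large $n$, $P(\|\zeta\|\le\delta/2)\ge c(\delta)>0$.

We use the shifted-ball argument of Kuelbs, Li and Linde [16]. By symmetry, assume $\beta(y)<-\delta$ at some point $y$, and put $\sigma^2=\operatorname{Var}\zeta(y)\le C$. For $t\le\delta$, the event $\|\zeta+2\beta\|\le t$ implies $\zeta(y)\ge\delta$. It has probability zero if $\sigma=0$. Otherwise,

$$\begin{aligned}P(\|\zeta+2\beta\|\le t)&\le e^{-\delta^2/(2\sigma^2)}E\Big[e^{\delta\zeta(y)/\sigma^2-\delta^2/(2\sigma^2)};\ \|\zeta+2\beta\|\le t\Big]\\&\le e^{-\delta^2/(2\sigma^2)}P(\|\zeta\|\le t).\end{aligned}$$

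The last step uses (b), since the exponential weight only translates the law of $\zeta$. Integrating over $\delta/2\le t\le\delta$ gives $\Psi_I\ge c_*$, where $c_*\in(0,1/2]$ depends only on $M$.

If instead $p_I>h$, then $p_I-h/2\ge(p_I+h)/4$. Jensen's inequality for the last two terms of (2.4) now yields

$$ET_S\ge\frac{c_*}2\sum_{I\text{ bad}}(p_I+h)+(2r^{-2}-p_J)_+-o(1).$$

Thus (ii) holds with $4\tau_r=\min\{r^{-2},c_*/(2M)\}$. ∎

**PROOF OF THEOREM 3.1.** We take $n_r\ge e^r$ increasing in $r$, and so large that Lemmas 3.1 and 3.2 and the estimates in the proof of (i) hold for schemes of index $r$ whenever $n\ge n_r$. For $n<n_1$, part (i) follows from (1.1). For $n\ge n_1$, list the schemes in use as $S_1,\ldots,S_Q$, in the order of preference of Step 2. Since $r\le\log n$, we have $Q\le C(\log n)^4\le n/4$.

Ignore Step 0 for the moment. Write $d_j=d_{S_j}$, $T_j=T_{S_j}$, and

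$$C_0=1\{\|F_n-F\|\le\varepsilon\},\qquad C_j=1\{\|\hat F_{n-d_j,S_j}-F\|\le\varepsilon\}.$$

Below, $r$ and $h$ refer to $S_j$. If $F$ is regular for $S_j$, then Lemma 3.1 and (4.1) give $EC_j-EC_0\ge g_r\sqrt h-Cd_j/n-o(\sqrt h)$. Choose $\gamma_r\le1/2$ so small that this implies

$$EC_j-EC_0\ge d_j/n\qquad\text{if }F\text{ is regular for }S_j.\tag{4.6}$$

We must account for the fact that the scheme is selected from the same data. First we show that the indicators rarely disagree. If $F^*$ is the empirical distribution function of the last $d_j$ of the $n$ observations, then

$$F_n-F_{n-d_j}=(d_j/n)(F^*-F_{n-d_j}).$$

By (c), (2.1) and (2.3), outside an event of probability $1/n$ we have, for all $j$,

$$\sqrt n\,\|\hat F_{n-d_j,S_j}-F_n\|\le\tfrac12\sqrt{d_j/n}\,\log n+b\sqrt{2h}\le(\log n)^{-4}.$$

Together with (4.1), this gives

$$P(C_0,C_1,\ldots,C_Q\text{ are not all equal})\le C(\log n)^{-4}.\tag{4.7}$$

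Given the data, $S_j$ is accepted with probability

$$\pi_j=\exp\{-(\log n)^2(T_j-2\tau_r)_+\}.$$

Let $\bar\pi_j$ be the same expression with $ET_j$ in place of $T_j$. By Lemma 3.2(i), outside an event of probability $n^{-10}$,

$$|\pi_j-\bar\pi_j|\le2\sqrt h(\log n)^3\,\bar\pi_j.\tag{4.8}$$

Define $V_{Q+1}=C_0$ and $V_j=\pi_jC_j+(1-\pi_j)V_{j+1}$. The coverage probability is $EV_1$, and

$$EV_j-EC_0=(1-\bar\pi_j)(EV_{j+1}-EC_0)+\bar\pi_j(EC_j-EC_0)+E[(\pi_j-\bar\pi_j)(C_j-V_{j+1})].$$

The difference $C_j-V_{j+1}$ vanishes when all the indicators agree. By (4.7) and (4.8), the last term therefore has modulus at most

$$C\bar\pi_j\sqrt h/\log n+n^{-10}\le\bar\pi_jd_j/n+n^{-10}.$$

If $F$ is regular for $S_j$, the term $\bar\pi_jd_j/n$ is offset by (4.6). If not, Lemma 3.2(ii) gives $\bar\pi_j\le e^{-\tau_r(\log n)^2}\le n^{-10}$. In both cases,

$$EV_j-EC_0\ge\min(0,EV_{j+1}-EC_0)-4n^{-10}.$$

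By induction, $EV_1\ge EC_0-n^{-9}\ge1-\alpha-n^{-9}$. With Step 0 included, the coverage is at least

$$(1-n^{-3})(1-\alpha-n^{-9})+n^{-3}\{K(\sqrt2\lambda)-o(1)\}\ge1-\alpha.$$

Only Step 0 can give $N>n$. This proves (i).

For (ii), fix $r\ge\max(s,2L)$ so large that one of the intervals $J$ of index $r$ lies in $J_0$. By (A1), $p_J\ge2r^{-2}$ and $p_I\le h/2$ for all blocks. Subtracting a Taylor polynomial of $F$ and using (A2) and (2.2), we get $\|RF\|_I\le4Lh^{s+1}$. Hence Lemma 3.2(iii) gives

$$ET_S\le8L\sqrt n\,h^{s+1/2}+o(1).$$

Let $k$ be the least power of two for which the first term is at most $\tau_r/2$. Then $k\asymp n^{1/(2s+1)}$, so this scheme is in use for small $\varepsilon$. By Lemma 3.2(i), it is accepted with probability at least $1-n^{-10}$. In that case, unless Step 0 intervenes, $n-N\ge d_S\ge cn^{1-1/(4s+2)}$. Since $N\le2n$, the bound for the expectation follows as well. ∎

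**PROOF OF LEMMA 3.3.** Constants may now depend on $s,L,a_1,a_2$. Note that $N\asymp n$.

*The prior.* Let $1/h$ be a power of two with $h\asymp n^{-1/(2s+1)}$, so that $h^s\asymp(nh)^{-1/2}$. Let $\mathcal D$ be the set of dyadic subintervals of $[0,1)$ of length greater than $h$. Let $\psi_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Fix $0<\kappa<1/4$ with $s+\kappa>1/4$, and put

$$\sigma_I=c_0h^s(h/|I|)^\kappa.$$

Let $\theta_I$, $I\in\mathcal D$, be independent, with densities $\pi_I(t)$ proportional to $(\sigma_I^2-t^2)_+^8$. The density $g_\theta=\prod_I(1+\theta_I\psi_I)$ on $[0,1)$ assigns the fractions $(1\pm\theta_I)/2$ of the mass of $I$ to its two halves. Denote its distribution function by $G_\theta$ and the mass of $I$ by $p_\theta(I)$. Summing a geometric series gives $\|g_\theta-1\|\le Cc_0h^s$.

Let $Y_i$ have density $g_\theta$, and put $X_i=Y_i+hU_i$ modulo $1$, where the $U_i$ are independent with a fixed $C^\infty$ density supported in $[-1,1]$. Let $f_\theta$ and $F_\theta$ be the density and distribution function of $X_i$. The $j$th derivative of $f_\theta-1$ is bounded by $C_jc_0h^{s-j}$. Hence $F_\theta\in\mathcal H(s,L,[0,1])$ if $c_0$ is small. Moreover,

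$$\|F_\theta-G_\theta\|\le2h\|g_\theta-1\|\le C\sqrt{h/n}.\tag{4.9}$$

*The posterior.* Let $\mathcal A$ be generated by the auxiliary variables, $N$, and $(Y_i,U_i)$ for $i\le N$. Let $m_I^\pm$ count the $Y_i$, $i\le N$, in the two halves of $I$. The stopping rule contributes no factor depending on $\theta$ to the likelihood. So given $\mathcal A$, the $\theta_I$ are independent, with log-concave densities

$$\rho_I(t)\propto\pi_I(t)(1+t)^{m_I^+}(1-t)^{m_I^-}.$$

Let $\mu_I$ be the posterior mean, and put $e_I=(n|I|)^{-1/2}\log n$, which tends to zero uniformly in $I$.

Apply Bernstein's inequality, with a union bound over $I$ and over the $O(n)$ possible values of $N$. With probability at least $1-n^{-2}$,

$$m_I^\pm=\tfrac12Np_\theta(I)(1\pm\theta_I)(1+O(e_I))\qquad(I\in\mathcal D).$$

Whenever $m_I^++m_I^-\ge cn|I|$ for all $I$, fact (c) gives

$$E[(\theta_I-\mu_I)^4\mid\mathcal A]\le C(n|I|)^{-2},\qquad P(|\theta_I-\mu_I|\le e_I\text{ for all }I\mid\mathcal A)\ge1-n^{-2}.\tag{4.10}$$

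On the event in (4.10), multiplication over the ancestors of $I$ gives $p_\theta(I)=p_\mu(I)(1+O(e_I))$. Consequently there is an event $\Omega\in\mathcal A$, of probability at least $1-2n^{-2}$, on which (4.10) holds and

$$m_I^\pm=\tfrac12Np_\mu(I)(1\pm\mu_I)(1+O(e_I))\qquad(I\in\mathcal D).\tag{4.11}$$

Put $v_I=(1-\mu_I^2)/(Np_\mu(I))\asymp(n|I|)^{-1}$. Let $\delta_I$ be the total variation distance from $\rho_I$ to the normal law with mean $\mu_I$ and variance $v_I$. Since $\int\rho_I'=0$, Pinsker's inequality and the logarithmic Sobolev inequality give

$$\delta_I^2\le\frac{v_I}4\int\Big(\frac{\rho_I'(t)}{\rho_I(t)}+\frac{t-\mu_I}{v_I}\Big)^2\rho_I(t)\,dt=\frac{v_I}4\operatorname{Var}\big(u_1(\theta_I)+u_2(\theta_I)\mid\mathcal A\big),$$

where

$$u_1(t)=\frac{m_I^+}{1+t}-\frac{m_I^-}{1-t}+\frac t{v_I},\qquad u_2(t)=\frac8{\sigma_I+t}-\frac8{\sigma_I-t}.$$

By (4.11), $|u_1'|\le C(e_I+\sigma_I^2)/v_I$ on $[-\sigma_I,\sigma_I]$, because the terms linear in $t$ and $\mu_I$ cancel. On $\Omega$ we therefore have $v_I\operatorname{Var}(u_1(\theta_I)\mid\mathcal A)\le C(e_I+\sigma_I^2)^2$.

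For $u_2$, let $\theta_I'$ be a second, conditionally independent draw from $\rho_I$. Then

$$|u_2(\theta_I)-u_2(\theta_I')|\le\frac{16|\theta_I-\theta_I'|}{(\sigma_I-|\theta_I|)(\sigma_I-|\theta_I'|)}.$$

Both draws have marginal density $\pi_I$, and $E(\sigma_I-|\theta_I|)^{-8}\le C\sigma_I^{-8}$. The Cauchy–Schwarz inequality and (4.10) give $E[1_\Omega v_I\operatorname{Var}(u_2(\theta_I)\mid\mathcal A)]\le C(n|I|\sigma_I^2)^{-2}$. Altogether,

$$E[1_\Omega\delta_I]\le C\Big(e_I+\sigma_I^2+\frac1{n|I|\sigma_I^2}\Big)\le C\Big(\frac h{|I|}\Big)^\nu,\tag{4.12}$$

where $\nu=\min\{(1+s)/2,\ 2s+2\kappa,\ 1-2\kappa\}>1/2$.

*Linearization.* We now condition on $\mathcal A$ and work on $\Omega$. The functions $\chi_I=\psi_I/(1+\mu_I\psi_I)$ are centred and orthogonal in $L_2(G_\mu)$, with squared norms $1/(Nv_I)$. Put

$$H_I(t)=\sqrt{Nv_I}\int_0^t\chi_I\,dG_\mu,\qquad\xi_I=\frac{\theta_I-\mu_I}{\sqrt{v_I}}.$$

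The function $H_I$ vanishes off $I$ and is bounded by $C\sqrt{|I|}$. Telescoping the product $g_\theta/g_\mu=\prod_I\{1+(\theta_I-\mu_I)\chi_I\}$ from long intervals to short ones gives

$$\sqrt N(G_\theta-G_\mu)=\sum_I\frac{p_\theta(I)}{p_\mu(I)}\,\xi_IH_I.$$

On the event in (4.10), replacing the ratios by $1$ causes a uniform error $O(n^{-1/2}(\log n)^3)=o(\sqrt h)$. By (4.9), therefore,

$$P(\|\hat F-F_\theta\|\le\varepsilon\mid\mathcal A)\le P\Big(\Big\|\sum_I\xi_IH_I-g\Big\|\le x\ \Big|\ \mathcal A\Big)+n^{-2},\tag{4.13}$$

where $g=\sqrt N(\hat F-G_\mu)$ and $x=\varepsilon\sqrt N+C\sqrt h$ are fixed by the conditioning.

*Comparison with a bridge.* Let $\tilde\rho_I$ be the conditional density of $\xi_I$, and let $\phi$ be the standard normal density. The function

$$q_I(z)=\min\{\tilde\rho_I(z),\tilde\rho_I(-z),\phi(z)\}$$

is symmetric and log-concave, with integral at least $1-2\delta_I$. Take a bridge $B$ and put $Z_I=\sqrt{Nv_I}\int\chi_I\,d(B\circ G_\mu)$. These variables are independent and standard normal, and $Z_I$ depends only on the increments of $B$ on the image $G_\mu(I)$.

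Using independent coins, *mark* $I$ with probability $1-q_I(Z_I)/\phi(Z_I)$. Set $\xi_I=Z_I$ if $I$ is unmarked. Otherwise draw $\xi_I$ independently from the density proportional to $\tilde\rho_I-q_I$. This realizes the conditional law of $(\xi_I)$, and $I$ is marked with probability at most $2\delta_I$.

Let $\mathcal T$ consist of the intervals of $\mathcal D$ contained in no marked interval. Given the marks and the $\xi_I$ with $I\notin\mathcal T$, the remaining $\xi_I$ have the symmetric log-concave joint density proportional to $\prod_{I\in\mathcal T}q_I$. By (b), the probability on the right of (4.13) is at most that of

$$D=\Big\{\Big\|\sum_{I\in\mathcal T}Z_IH_I\Big\|\le x\Big\}.$$

As in Lévy's construction of the bridge, this sum agrees with $B\circ G_\mu$ at the midpoint of every $I\in\mathcal T$.

Declare all dyadic intervals of length $h$ to be marked as well. Suppose that $D$ holds and $\|B\|>x$. Let $l$ be the largest integer such that $|B\circ G_\mu|\le x$ at all multiples of $2^{-l}$. Some dyadic interval of length $2^{-l}$ has $|B\circ G_\mu|>x$ at its midpoint. It is not in $\mathcal T$, so it lies in a marked interval $I$. Thus $|B\circ G_\mu|\le x$ at all multiples of $|I|$, while $\sup_I|B\circ G_\mu|>x$.

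The mark of $I$ depends only on its coin and on the increments of $B$ on $G_\mu(I)$. Fix $\vartheta<1$ with $\vartheta\nu>1/2$. For $I\in\mathcal D$, Lemma 4.1 and Hölder's inequality bound the probability of the event just described by

$$CE\big[(\sqrt{|I|}+\operatorname{osc}_{G_\mu(I)}B)^3;\ I\text{ marked}\big]\le C|I|^{3/2}\delta_I^\vartheta.$$

Each of the $1/h$ intervals of length $h$ contributes at most $Ch^{3/2}$. Hence, on $\Omega$,

$$P(\|\hat F-F_\theta\|\le\varepsilon\mid\mathcal A)\le K(\varepsilon\sqrt N)+C\sqrt h+C\sum_{I\in\mathcal D}|I|^{3/2}\delta_I^\vartheta.\tag{4.14}$$

By (4.12) and Jensen's inequality, the expectation of the last sum over $\Omega$ is at most

$$C\sum_{l\ge0:\ 2^l<1/h}2^{-l/2}(2^lh)^{\vartheta\nu}\le C\sqrt h.$$

Integrating (4.14) over $A\cap\Omega$ and adding $P(\Omega^c)$ proves the lemma. ∎

**PROOF OF THEOREM 3.2.** The first inequality follows from Theorem 3.1, and the second from the definition. For the third, put

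$$H(y)=K(\sqrt y)=1-2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2y},$$

and let $\ell$ be the tangent line to $H$ at $\lambda^2$. Its slope is positive.

For $y\ge1/2$ the terms $j^4e^{-2j^2y}$ decrease in $j$, so $H$ is concave on $[1/2,\infty)$. Since $H(1.4)<0.9\le1-\alpha$, we have $\lambda^2>1.4$. Therefore $H\le\ell$ on $[1/2,\infty)$, and

$$\ell(0)\ge1-(2+4\lambda^2)e^{-2\lambda^2}>1/2>H(0.6).\tag{4.15}$$

Define $y_1$ by $\ell(y_1)=1$.

Let $(N,\hat F)$ be valid on $\mathcal H$. We may assume $\sup_{\mathcal H}E_FN<\infty$. Let $N'$ be $N$ truncated below at $\lceil1/(2\varepsilon^2)\rceil$ and above at $\lceil y_1/\varepsilon^2\rceil$, and let $A=\{N\le N'\}$. Then $N'$ is a stopping time, and on $A$ the estimator $\hat F$ is determined at time $N'$. For small $\varepsilon$,

$$H(\varepsilon^2N')1_A+1_{A^c}\le\ell(\varepsilon^2N).$$

This follows from (4.15) if $N<N'$, from concavity if $N=N'$, and from the choice of $y_1$ if $N>N'$. Lemma 3.3, applied to $N'$ and $A$, now gives

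$$1-\alpha\le\ell(\varepsilon^2EN)+Cn^{-1/(4s+2)}.$$

Since $\ell(\lambda^2)=1-\alpha$, it follows that $\varepsilon^2EN\ge\lambda^2-Cn^{-1/(4s+2)}$. By (4.1),

$$\sup_{F\in\mathcal H}E_FN\ge EN\ge n-Cn^{1-1/(4s+2)},$$

which is the third inequality. ∎
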